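# The Size of Data-Independent Relaxations that Match the Projected Eigenvalue Bound for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher showed that the projected eigenvalue bound for a Quadratic Assignment Problem of size $n$ comes from a semidefinite program whose matrix variable has order about $n^2$. We determine the cost of replacing this matrix by smaller ones. We consider relaxations whose feasible region does not depend on the problem data, and that are at least as strong as the projected eigenvalue bound on every instance. For fixed $\epsilon>0$ and all $1\le d\le(1-\epsilon)n^2$, the least number of semidefinite constraints in such a relaxation, if each has order at most $d$, is $(n^2/d)^{\Theta(n)}$. In particular, such a relaxation with $2^{o(n)}$ constraints has one of order at least $(1-o(1))n^2$, and such a linear program needs $2^{\Omega(n\log n)}$ inequalities.

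**Keywords:** Quadratic Assignment Problem, Eigenvalue Bounds, Semidefinite Programming, Extended Formulations.

## 1 Introduction

Let $A$, $B$ and $C$ be $n\times n$ matrices with $A$ and $B$ symmetric, and let $\Pi$ be the set of $n\times n$ permutation matrices. The Quadratic Assignment Problem (QAP) is

$$\mathrm{QAP}(A,B,C):\qquad \min_{X\in\Pi}\ \operatorname{tr}(AXB+C)X^T .$$

Two inexpensive lower bounds for QAP are the eigenvalue bound of [14] and the projected eigenvalue bound $\mathrm{PB}(A,B,C)$ of [16]. Each requires two spectral decompositions and one linear assignment problem. The first was identified with a semidefinite programming (SDP) relaxation in [4], and Anstreicher [2] did the same for the second.

One could try to improve on [2] by strengthening the bound or by shrinking the SDP. The natural strengthening, which minimizes the whole objective over orthogonal matrices with unit row and column sums, is NP-hard [11]. This paper concerns the second possibility. The matrix variable in [2], as in [23], has order about $n^2$, which makes these SDPs expensive to solve explicitly. Since PB itself is so cheap, one might expect a moderate number of much smaller semidefinite constraints, or "blocks," to be equally strong.

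We show that this is false when the feasible region is independent of the data. Let $N(n,d)$ be the least number of blocks in such a relaxation, if every block has order at most $d$ and the relaxation is at least as strong as PB on every instance. We prove that for $n\ge2$, $0<\epsilon<1$ and $1\le d\le(1-\epsilon)n^2$,

$$\left(\frac{2n^2}{d}\right)^{c_0\epsilon^2n}-1\ \le\ N(n,d)\ \le\ 2n^4\left(\frac{2n^2}{d}\right)^{n},\tag{1}$$

where $c_0>0$ is an absolute constant. Thus reducing the block order by any fixed percentage requires exponentially many blocks. If $d\le n^{2-\delta}$ for a fixed $\delta>0$, the number required is $(n!)^{\Theta(1)}$.

The model permits any number of auxiliary variables and linear equations. It includes the linearization of [1] and its higher levels, the relaxations of [23], and all of their strengthenings by fixed families of valid linear inequalities. Some restriction on the use of the data is necessary. The relaxations of [3] and [12] are built from spectral information about the data, and they dominate PB without large blocks.

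Several earlier results are related to (1).

- Linear programs lying between the correlation polytope and its basic SDP relaxation have exponential size [8]. For polyhedral relaxations of the QAP polytope that satisfy certain facet inequalities, a bound of $2^{\Omega(n)}$ is proved in [5].
- Fawzi and Parrilo [13] give exponential bounds for the correlation polytope when the block order $d$ is fixed. Their exponent decays roughly like $3^{-d}$.
- Averkov [6] shows that the semidefinite cone of order $k$ cannot be represented with smaller blocks. Song and Parrilo [21] show that approximating it with blocks of order $d$ takes $\exp(\Omega(\min\{\sqrt k,k/d\}))$ of them. These results do not apply directly here, since a QAP relaxation need only contain $n!$ prescribed points.
- Lower bounds for general SDPs, such as [17, 18], concern guarantees that no small SDP attains. PB is attained by a small SDP.

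In the next section we define the model and prove the upper bound in (1). Section 3 treats blocks of order close to $n^2$, and Section 4 treats arbitrary $d$. Our proofs combine the information-theoretic approach to extended formulations [9, 10], which draws on [7], with an inequality of the type used by Lee, Wei and de Wolf [19] for positive semidefinite rank.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $A\bullet B=\operatorname{tr}(AB^T)$, and we omit the argument $C$ when $C=0$. The vector of ones is $e$, $E=ee^T$, and $\chi_U$ is the indicator vector of a set $U$. The eigenvalues of $A$ form the vector $\lambda(A)$, and $\langle x,y\rangle_-=\min_\pi\sum_ix_iy_{\pi(i)}$. A permutation $\pi$ is identified with its set of *cells* $(i,\pi(i))$, which are the positions of the ones in its matrix. Logarithms are to base 2. Expectation, entropy and mutual information are denoted $\mathbb E$, $\mathrm H(\cdot)$ and $\mathrm I(\cdot\,;\cdot)$.

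## 2 Relaxations that Dominate the Eigenvalue Bound

Let the columns of $V$ be an orthonormal basis of $e^\perp$, and put $\hat A=V^TAV$, $\hat B=V^TBV$ and $D=C+(2/n)Aee^TB$. The bound of [16] is

$$\mathrm{PB}(A,B,C)=\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\min_{X\in\Pi}D\bullet X-\frac{(e^TAe)(e^TBe)}{n^2}.$$

Partition a matrix $Y$ of order $n^2$ into $n\times n$ submatrices $Y_{[ij]}$. Define $\operatorname{bdiag}(Y)=\sum_iY_{[ii]}$ and $\operatorname{odiag}(Y)_{ij}=\operatorname{tr}Y_{[ij]}$. Let $F$ be the $2n\times n^2$ matrix for which $F\operatorname{vec}(X)$ lists the row and column sums of $X$.

**Proposition 2.1** [2, Section 3] *The minimum of $(B\otimes A)\bullet\bar Y$ subject to $\bar Y\succeq0$, $\bar Y\bullet F^TF=0$ and $\operatorname{bdiag}(\bar Y)=\operatorname{odiag}(\bar Y)=I-E/n$ equals $\langle\lambda(\hat A),\lambda(\hat B)\rangle_-$.*

**Definition 2.2** Let $N,d\ge1$. An *$(N,d)$-relaxation* for problems of size $n$ consists of the following.

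1. A set $\mathcal F=\{w\in\mathcal L: M_\ell(w)\succeq0,\ \ell\in[N]\}$. Here $\mathcal L$ is a finite-dimensional affine space, and each $M_\ell$ is an affine map into symmetric matrices of order at most $d$.
2. A point $w(X)\in\mathcal F$ for each $X\in\Pi$.
3. For each instance $(A,B,C)$, an affine function $\phi$ with $\phi(w(X))=\operatorname{tr}(AXB+C)X^T$ for all $X\in\Pi$.

Only $\phi$ depends on the instance, and it may do so arbitrarily. The resulting bound is $\mathrm R(A,B,C)=\inf_{\mathcal F}\phi$. The relaxation *dominates* PB if $\mathrm R\ge\mathrm{PB}$ on all instances.

A linear inequality is a block of order one. The number $N(n,d)$ is the least $N$ for which some $(N,d)$-relaxation dominates PB.

Part 1 of the next theorem is essentially known; compare [2, Theorem 3.6] and [3]. We include the argument because part 2 uses it.

**Theorem 2.3** *Let $n\ge2$.*

1. *If $d\ge(n-1)^2+1$, then $N(n,d)\le n^2+1$.*
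2. *If $n\le d\le n^2$ and $s=\lfloor d/n\rfloor$, then $N(n,d)\le2n^4(n/s)^n$.*
3. *For every $d\ge1$, $N(n,d)\le n!$.*

*Proof:* Write $x=\operatorname{vec}(X)$. Let $\mathcal K$ be the convex cone of triples $(\kappa,X,Y)$ satisfying

$$X\ge0,\quad Fx=\kappa e,\quad FY=ex^T,\quad\operatorname{bdiag}(Y)=\operatorname{odiag}(Y)=\kappa I,\quad Y\succeq0.$$

It contains $(1,X,xx^T)$ for every $X\in\Pi$.

Suppose that $(1,X,Y)\in\mathcal K$. Since $e^TF=2e^T$, we have $Ye=nx$ and $e^TYe=n^2$. Therefore

$$\bar Y:=\Big(I-\frac E{n^2}\Big)Y\Big(I-\frac E{n^2}\Big)=Y-\frac{xe^T+ex^T}{n}+\frac E{n^2}\succeq0 .$$

From $Fe=ne$ we obtain $F\bar Y=0$. Both bdiag and odiag send $xe^T$ and $ex^T$ to $E$, and both send $E$ to $nE$. So $\bar Y$ is feasible in Proposition 2.1. Since $X$ is doubly stochastic,

$$(B\otimes A)\bullet Y+C\bullet X=(B\otimes A)\bullet\bar Y+D\bullet X-\frac{(e^TAe)(e^TBe)}{n^2}\ge\mathrm{PB}(A,B,C).\tag{2}$$

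The equation $FY=ex^T$ confines the range of $Y$ to a fixed subspace of dimension $(n-1)^2+1$. This proves part 1.

For $G\subseteq[n]^2$, let $\mathcal K_G$ be the subcone in which $X$ is supported on $G$ and $Y$ on $G\times G$. It is described by one block of order $|G|$ and $|G|$ linear inequalities. Form $G$ by choosing $s$ random cells in each row. A given permutation lies in $G$ with probability $(s/n)^n$. With $\lfloor n^2(n/s)^n\rfloor$ independent choices of $G$, the expected number of permutations lying in none of them is at most $n!\exp(1-n^2)<1$.

Fix a family of this size that covers every permutation. Take variables $(\kappa_G,X_G,Y_G)\in\mathcal K_G$ with $\sum_G\kappa_G=1$, and evaluate the objective (2) at their sum, which lies in $\mathcal K$. This relaxation dominates PB and has at most $(n^2+1)n^2(n/s)^n$ blocks, proving part 2.

For part 3, let $\mathcal F$ be the simplex of probability distributions on $\Pi$. □

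Our lower bounds use only one consequence of domination:

$$\mathrm R(uu^T,vv^T)\ge0\quad\text{whenever }e^Tu=e^Tv=0.\tag{3}$$

Indeed, for these instances $\hat A$ and $\hat B$ are positive semidefinite and the other terms of PB vanish. The unprojected bound $\langle\lambda(A),\lambda(B)\rangle_-$ is also nonnegative on them, so the lower bounds apply to it as well.

From now on $m=n-2$ and $\Lambda=\log(N+1)\ge1$. For $a=(u,v,\theta)\in\Re^m\times\Re^m\times\Re$ and a permutation $\pi$ of $[m]$, define

$$S(a,\pi)=\Big(\sum_{i=1}^mu_iv_{\pi(i)}-\theta\Big)^2 .$$

The following is an instance of the factorization theorem of [15, 22].

**Lemma 2.4** *If an $(N,d)$-relaxation satisfies (3), then there are positive semidefinite matrices $P_\ell(a)$ and $Q_\ell(\pi)$, of order at most $d$, such that for all $a$ and $\pi$,*

$$S(a,\pi)=\sum_{\ell=0}^NP_\ell(a)\bullet Q_\ell(\pi).\tag{4}$$

*Proof:* Let $X_\pi\in\Pi$ extend $\pi$ by fixing $n-1$ and $n$. Put $u'=(u,1,-1-e^Tu)$, and let $v'$ be the projection of $(v,-\theta,0)$ onto $e^\perp$. Since $e^Tu'=0$, we have $(u'^TX_\pi v')^2=S(a,\pi)$. Let $\phi$ and $\mathrm R\ge0$ be the objective and the bound for the instance $(u'u'^T,v'v'^T)$.

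Take $w_0$ in the relative interior of $\mathcal F$. The nullspace of $M_\ell(w_0)$ is contained in that of $M_\ell(w)$ for all $w\in\mathcal F$, and hence for all $w$ in the affine hull of $\mathcal F$. Restrict to this hull, and compress each $M_\ell$ to the range of $M_\ell(w_0)$. Slater's condition then holds. By duality there are $P_\ell\succeq0$ with $\phi(w)=\mathrm R+\sum_{\ell\ge1}P_\ell\bullet M_\ell(w)$ on $\mathcal F$. Take $Q_\ell(\pi)=M_\ell(w(X_\pi))$, $P_0=\mathrm R$ and $Q_0=1$. □

When $S(a,\pi)>0$, we say that $\ell$ is *drawn from* $(a,\pi)$ if it is chosen with probability $P_\ell(a)\bullet Q_\ell(\pi)/S(a,\pi)$. Such an index carries at most $\Lambda$ bits of information. This is the only way in which $N$ enters the proofs.

## 3 Blocks of Nearly Full Order

We first show that if $S$ contains a large identity pattern, and $\ell$ says little about the position on its diagonal, then $d$ is large. The starting point is a variant of the fidelity bounds in [19].

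**Lemma 3.1** *If $P^t,Q^t\succeq0$ are finitely many matrices of a common order at most $d$, then*

$$\Big(\sum_t\sqrt{P^t\bullet Q^t}\Big)^2\le d\sum_{s,t}P^s\bullet Q^t.$$

*Proof:* By continuity we may assume that $P=\sum_tP^t$ and $Q=\sum_tQ^t$ are nonsingular. The substitution $P^t\to MP^tM^T$, $Q^t\to M^{-T}Q^tM^{-1}$ preserves every $P^s\bullet Q^t$. Use it once to make $P=I$, and again with $M=Q^{1/4}$ to make $P=Q$. Then

$$\sum_t\sqrt{P^t\bullet Q^t}\le\sum_t\sqrt{\operatorname{tr}P^t\operatorname{tr}Q^t}\le\operatorname{tr}P\le\sqrt{d\,P\bullet Q}.\qquad\square$$

**Lemma 3.2** *Assume (4), and let $0\le\eta<1$. Let $(Z,t,a,\pi)$ be random variables with finitely many values, where $t$ has at most $n^2$ values. Suppose that:*

1. *Given $(Z,t)$, the variables $a$ and $\pi$ are independent.*
2. *If $a$ has positive probability given $(z,s)$, and $\pi$ has positive probability given $(z,t)$, then $|S(a,\pi)-\delta_{st}|\le\eta$, where $\delta_{st}$ is the Kronecker delta.*

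*Draw $\ell$ from $(a,\pi)$, and let $p$ be the law of $(Z,t,\ell)$. Then every probability distribution $q$ on pairs $(z,\ell)$ satisfies*

$$\Big(\sum_{z,t,\ell}\sqrt{p(z,t,\ell)\,q(z,\ell)}\Big)^2\le\frac{1+\eta n^2}{1-\eta}\,d.\tag{5}$$

*Proof:* Fix $z$, and put

$$P_\ell^t=\sqrt{p(z,t)}\;\mathbb E[P_\ell(a)\mid z,t],\qquad Q_\ell^t=\sqrt{p(z,t)}\;\mathbb E[Q_\ell(\pi)\mid z,t].$$

The two hypotheses give $P^t_\ell\bullet Q^t_\ell\ge(1-\eta)p(z,t,\ell)$. By Lemma 3.1, (4) and the second hypothesis,

$$(1-\eta)\sum_\ell\Big(\sum_t\sqrt{p(z,t,\ell)}\Big)^2\le d\sum_{s,t}\sqrt{p(z,s)p(z,t)}\,(\delta_{st}+\eta)\le d(1+\eta n^2)p(z).$$

Summing over $z$ and applying the Cauchy-Schwarz inequality gives (5). □

We also use two standard facts about information.

**Proposition 3.3** *Let $\xi$ be uniform on a finite set, and let $U$ have law $\nu_b$ given $\xi=b$.*

1. *If $\xi\in\{0,1\}$, then $\|\sqrt{\nu_0}-\sqrt{\nu_1}\|_2^2\le2\,\mathrm I(\xi;U)$.*
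2. *If $\xi$ has four values, then $\sum\min\{\nu_b,\nu_{b'}\}\ge1-\sqrt{8\,\mathrm I(\xi;U)}$ for all $b,b'$.*

For part 1 see [7]. For part 2, each $\nu_b$ has relative entropy at most $4\,\mathrm I(\xi;U)$ with respect to the law of $U$. By Pinsker's inequality it is within total variation distance $\sqrt{2\,\mathrm I(\xi;U)}$ of that law.

The next proof uses indicator vectors $u$ and $v$. This part of $S$ is a bipartite analog of the matching slack matrix studied in [20].

**Theorem 3.4** *Every $(N,d)$-relaxation that satisfies (3) has $d\ge n^2-25\,n^{3/2}\sqrt\Lambda$.*

*Proof:* We may assume that $\Lambda<n/625$, and so $n>625$. Let $K=\lceil\frac32\sqrt{n\Lambda}\rceil$ and $k=K-1$. Partition $[m]$ into pairs $\alpha_1,\dots,\alpha_k$, pairs $\beta_1,\dots,\beta_k$, two elements $g$ and $o$, and a set $J$ of size $n-4K\ge2$.

For $x\in\{0,1\}^k$, let $U_x$ consist of $g$ and the element of each $\alpha_s$ selected by $x_s$. For $y\in\{0,1\}^k$, let $\sigma_y$ transpose each pair $\beta_s$ with $y_s=1$. A *frame* is a pair $f=(r,c)$ of permutations of $[m]$. Define

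$$a(f,x)=(\chi_{r(U_x)},\ \chi_{c(U_x)},\ k),\qquad\pi(f,y)=c\,\sigma_y\,r^{-1}.$$

Then $S(a(f,x),\pi(f,y))=1$. Let $\nu_f$ be the law of an index $\ell$ drawn from this pair, when $x$ and $y$ are independent and uniform.

Consider two kinds of *move* $f\to f'$:

$$\begin{aligned}(r,c)&\to(r\circ(g\ i),\ c\circ(g\ i)),&&i\in J,\\(r,c)&\to(r,\ c\circ(i\ j)),&&i\ne j\text{ in }J\cup\{o\}.\end{aligned}$$

Each move preserves the uniform distribution on frames. We claim that for any fixed move and uniform $f$,

$$\mathbb E\,\|\sqrt{\nu_f}-\sqrt{\nu_{f'}}\|_2^2\le2\Lambda/K.\tag{6}$$

A move of the first kind replaces $g$ by $i$ in $U_x$ and leaves $\pi(f,y)$ unchanged. Regard $\{g,i\}$ as an additional pair $\alpha_K$, with its own uniform bit $x_K$. Given $f$ and $x_K$, the law of $\ell$ is $\nu_f$ or $\nu_{f'}$. The $K$ bits are independent given $f$, so $\sum_s\mathrm I(x_s;\ell\mid f)\le\Lambda$. The terms of this sum are equal, because composing $r$ and $c$ with an exchange of two pairs exchanges the corresponding bits and preserves the law of $f$. Thus $\mathrm I(x_K;\ell\mid f)\le\Lambda/K$, and (6) follows from Proposition 3.3. For a move of the second kind, regard $\{i,j\}$ as an additional pair $\beta_K$ and argue in the same way.

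Let $t=(i,j)$ range over the $T=|J|(|J|-1)$ ordered pairs of distinct elements of $J$. Let $\gamma_t$ be the cycle $i\to j\to o\to i$, and put

$$f^t=(r\circ(g\ i),\ c\circ\gamma_t\circ(g\ i)).$$

This frame is obtained from $f$ by three moves. By (6) and the triangle inequality, $\mathbb E\|\sqrt{\nu_f}-\sqrt{\nu_{f^t}}\|_2^2\le18\Lambda/K$. Equivalently,

$$\mathbb E\sum_\ell\sqrt{\nu_f(\ell)\,\nu_{f^t}(\ell)}\ge1-9\Lambda/K>0.\tag{7}$$

Write $U'=U_x\setminus\{g\}$. The two sets in $a(f^t,x)$ are $r(U'\cup\{i\})$ and $c(U'\cup\{j\})$. Also $\pi(f^{t'},y)=c\,\gamma_{t'}\sigma_yr^{-1}$. The permutation $\gamma_{t'}\sigma_y$ fixes every element of $U'$, and it sends $i$ to $j$ exactly when $t'=t$. Hence

$$S(a(f^t,x),\pi(f^{t'},y))=\delta_{tt'}\qquad\text{for all }x,y.$$

Now choose $f,t,x,y$ independently and uniformly. Apply Lemma 3.2 with $Z=f$, $a=a(f^t,x)$, $\pi=\pi(f^t,y)$, $\eta=0$ and $q(f,\ell)=\Pr(f)\nu_f(\ell)$. Since $p(f,t,\ell)=\Pr(f)\nu_{f^t}(\ell)/T$, (5) and (7) give

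$$d\ge T\Big(1-\frac{9\Lambda}K\Big)^2\ge n^2-(8K+1)n-\frac{18\Lambda n^2}K\ge n^2-24\,n^{3/2}\sqrt\Lambda-9n.$$

Finally $9n\le n^{3/2}\sqrt\Lambda$, because $n>625$. □

## 4 Blocks of Arbitrary Order

The instances used in Theorem 3.4 are described by $2n$ bits, so they cannot force more than $2^{O(n)}$ blocks. To go further we give the entries of $u$ and $v$ many digits, on widely separated scales. Many pairs of scales contribute to the same scale of $u^TXv$, and the index $\ell$ cannot be informative about all of them.

**Theorem 4.1** *There is an absolute constant $c_1$ such that every $(N,d)$-relaxation that satisfies (3) has $d\ge n^2\,2^{-c_1(1+\Lambda/n)}$.*

*Proof:* We may assume that $n\ge4$. Put $k=\lfloor m/2\rfloor\ge m/3$, $\rho=\Lambda/m$ and $L=\lceil512\rho\rceil$.

*The instances.* Identify a bit string $b$ with the polynomial $b(\tau)=\sum_{h\ge1}b_h\tau^h$. Let $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_m)$ be lists of strings in $\{0,1\}^L$. Let $\Phi(x,y,\pi)$ be the polynomial $\sum_ix_i(\tau)y_{\pi(i)}(\tau)$ with all terms of degree greater than $L+1$ deleted. For a small number $\tau>0$, to be fixed below, define $a(x,y,\pi)=(u,v,\theta)$ by

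$$u_i=\tau^{-L-1}x_i(\tau),\qquad v_j=y_j(\tau),\qquad\theta=\tau^{-L-1}\Phi(x,y,\pi)-1 .$$

For every permutation $\pi'$ we then have

$$\sum_iu_iv_{\pi'(i)}-\theta=1+\frac{\Phi(x,y,\pi')-\Phi(x,y,\pi)}{\tau^{L+1}}+O(\tau),\tag{8}$$

where the implied constant depends only on $m$ and $L$.

*The experiment.* Choose $x,y,\pi$ independently and uniformly, and draw $\ell$ from $(a(x,y,\pi),\pi)$. By (8) this is possible for small $\tau$. Using fresh randomness, also choose:

- a uniform $h\in[L]$, and put $h'=L+1-h$;
- a uniform $k$-subset $U\subseteq[m]$ and a uniform $i\in U$, and put $j=\pi(i)$ and $t=(i,j)$;
- a set $G\subseteq[m]^2$ that contains $\pi$, and contains each other cell independently with probability $1/2$.

For each $i'\in U$, give row $i'$ and column $\pi(i')$ the same *label*. It consists of the first $h$ bits of $x_{i'}$ and the first $h'$ bits of $y_{\pi(i')}$. The *record* $Z_0$ consists of $h$, $U$, $G$, the restriction of $\pi$ to $[m]\setminus U$, and the labels of the rows in $U$ and the columns in $\pi(U)$. It does not list which labeled row is matched to which labeled column.

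Let $\xi=(x_{i,h},y_{j,h'})$. These two bits occur in the record only in the labels of row $i$ and column $j$. Let $W$ consist of $t$ and the record with these occurrences erased. Then $\xi$ is uniform on $\{0,1\}^2$ and independent of $W$.

For a value $w$ of $W$, let $w[b]$ be the record obtained by writing $b\in\{0,1\}^2$ in the erased places. Let $z(w)$ be $w[00]$ with the cell $t$ removed from $G$. The map $w\mapsto(z(w),t)$ is injective. Define

$$p_b(w,\ell)=\Pr(W=w,\ \ell\mid\xi=b),\qquad q(z,\ell)=\Pr(Z_0=z,\ \ell).$$

*Step 1: the identity pattern.* In this step we condition on $\xi=11$. We verify the hypotheses of Lemma 3.2 for $Z=z(W)$ and $a=a(x,y,\pi)$.

Given $(Z,t)=(z,t)$, the triple $(x,y,\pi)$ is uniform subject to two separate sets of conditions. This uses the fact that a given $G$ has the same probability for every $\pi$ that it contains.

- The strings of the labeled rows and columns have the prefixes shown in $z$, except that $x_{i,h}=y_{j,h'}=1$ where $z$ shows zeros.
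- The permutation $\pi$ agrees with $z$ outside $U$, and matches rows to columns with the same label in $z$. It has exactly one cell outside the cell set of $z$, namely $t$.

In particular $(x,y)$ and $\pi$ are conditionally independent.

Suppose that $(x,y)$ is possible given $(z,s)$, and $\pi'$ is possible given $(z,t)$. Consider the rows and columns that have a given label $(\alpha,\beta)$ in $z$. For a cell $(i',j')$ of $\pi'$ among them, we have the polynomial identity

$$x_{i'}y_{j'}=x_{i'}\beta+\alpha y_{j'}-\alpha\beta+(x_{i'}-\alpha)(y_{j'}-\beta).$$

The sum of the first three terms over these cells does not depend on $\pi'$. The factor $x_{i'}-\alpha$ is divisible by $\tau^{h+1}$ unless $i'$ is the row of $s$, in which case its lowest term is $\tau^h$. The same holds for $y_{j'}-\beta$, with $h'$ and the column of $s$. So the last term is divisible by $\tau^{L+2}$ unless $(i',j')=s$, in which case its lowest term is $\tau^{L+1}$.

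Since $s$ lies outside the cell set of $z$, we have $s\in\pi'$ exactly when $s=t$. Therefore

$$\Phi(x,y,\pi')=\Psi(z,x,y)+\delta_{st}\tau^{L+1}$$

for a polynomial $\Psi$ that depends on neither $\pi'$ nor $t$. Taking $s=t$ shows that, given $(z,t)$, the instance $a$ is a function of $(x,y)$. This proves the first hypothesis. By (8), the second holds with $\eta=O(\tau)$. Fix $\tau$ so small that $\eta<1$ and $(1+\eta n^2)/(1-\eta)\le2$. Lemma 3.2 gives

$$\sum_{w,\ell}\sqrt{p_{11}(w,\ell)\,q(z(w),\ell)}\le\sqrt{2d}.\tag{9}$$

*Step 2: the index says little about $\xi$.* We return to the unconditioned experiment. Let

$$I_k=\mathrm I(x_i;\ell\mid i,U,\pi,y,x_{U\setminus\{i\}}),$$

and define $I_1,\dots,I_m$ in the same way for the other sizes of $U$. The strings are independent, so conditioning on an additional string cannot decrease this information. Thus $I_1\le\dots\le I_m$. The chain rule along a uniformly random ordering of the rows gives $I_1+\dots+I_m\le\Lambda$. Hence $I_k\le\Lambda/(m-k+1)\le2\rho$.

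Write $\xi=(\xi_1,\xi_2)$. The pair $(W,\xi_2)$ is a function of

$$\Omega=(h,\,i,\,U,\,G,\,\pi,\,y,\,x_{U\setminus\{i\}},\,x_{i,1},\dots,x_{i,h-1}),$$

and $\Omega$ is independent of $\xi_1$. Given $\pi$, the set $G$ is independent of the other random choices. Since $h$ is uniform, the chain rule over the bits of $x_i$ gives

$$\mathrm I(\xi_1;W,\xi_2,\ell)\le\mathrm I(\xi_1;\ell\mid\Omega)=I_k/L\le2\rho/L .$$

Exchanging rows and columns gives the same bound for $\mathrm I(\xi_2;W,\xi_1,\ell)$. Consequently $\mathrm I(\xi;W,\ell)\le4\rho/L\le1/128$, and Proposition 3.3 yields

$$\sum_{w,\ell}\min\{p_{00}(w,\ell),\,p_{11}(w,\ell)\}\ge\frac34.\tag{10}$$

*Step 3: the record and the index leave $\pi(i)$ uncertain.* Given $h$, $U$ and the restriction of $\pi$ to $[m]\setminus U$, the entropy of $\pi$ is $\log k!\ge k\log k-2k$. The labels reduce it by at most $2k(L+1)$, and $\ell$ by at most $\Lambda$. The set $G$ reduces it by at most $m$, because $G$ has entropy at most $m^2$, and entropy $m^2-m$ given $\pi$ and the other variables just listed. By subadditivity,

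$$\mathrm H(\pi(i)\mid Z_0,\ell,i)\ge\frac1k\,\mathrm H(\pi\mid Z_0,\ell)\ge\log k-(2L+3\rho+7).$$

Let $\Gamma$ be the conditional probability, given $(Z_0,\ell,i)$, of the value that $\pi(i)$ actually takes. We have just shown that $\mathbb E\log(k\Gamma)\le2L+3\rho+7$. At most $k$ values of $\pi(i)$ are possible, so $\mathbb E[1/(k\Gamma)]\le1$. The negative part of $\log(k\Gamma)$ is at most $1/(k\Gamma)$, and therefore

$$\mathbb E\max\{0,\log(k\Gamma)\}\le\Delta:=2L+3\rho+8.$$

Put $\mu=2^{16\Delta}/k$. Markov's inequality gives $\Pr(\Gamma>\mu)\le1/16$, and so $\Pr(\Gamma>\mu\mid\xi=00)\le1/4$.

Call $(w,\ell)$ *good* if $p_{00}(w,\ell)>0$ and

$$\Pr(t_w\in\pi\mid Z_0=w[00],\ \ell)\le\mu,$$

where $t_w$ is the fixed cell listed in $w$. Given $Z_0$, the row $i$ is independent of $(\pi,\ell)$. So this probability is the value of $\Gamma$ when $W=w$ and $\xi=00$. The good pairs thus have $p_{00}$-measure at least $3/4$, and (10) implies that

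$$\sum_{(w,\ell)\text{ good}}\sqrt{p_{00}(w,\ell)\,p_{11}(w,\ell)}\ge\frac12.\tag{11}$$

*Step 4: comparison with $q$.* By definition,

$$p_{00}(w,\ell)=\frac4k\Pr(Z_0=w[00],\ t_w\in\pi,\ \ell).$$

The event $Z_0=z(w)$ forces $t_w\notin\pi$. A cell outside $\pi$ is as likely to be in $G$ as not, so

$$q(z(w),\ell)=\Pr(Z_0=w[00],\ t_w\notin\pi,\ \ell).$$

Suppose that $\mu\le1/2$. Then every good pair satisfies

$$p_{00}(w,\ell)\le\frac4k\cdot\frac{\mu}{1-\mu}\,q(z(w),\ell)\le\frac{8\mu}k\,q(z(w),\ell).$$

Combining this with (9) and (11) gives $d\ge k/(64\mu)=k^2\,2^{-16\Delta-6}$. If instead $\mu>1/2$, then $k<2^{16\Delta+1}$, and so $d\ge1>k^2\,2^{-32\Delta-2}$. Since $k\ge n/6$ and $\Delta=O(1+\Lambda/n)$, the theorem follows in both cases. □

**Corollary 4.2** *The bounds (1) hold for all $n\ge2$, $0<\epsilon<1$ and $1\le d\le(1-\epsilon)n^2$.*

*Proof:* For $d\ge n$ the upper bound follows from part 2 of Theorem 2.3, since $\lfloor d/n\rfloor\ge d/(2n)$. For $d<n$ it follows from part 3.

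A relaxation that dominates PB satisfies (3), so Theorem 3.4 gives $\Lambda/n\ge\epsilon^2/625$. Theorem 4.1 then gives

$$\log\frac{2n^2}d\le1+c_1+\frac{c_1\Lambda}n\le\frac{626(1+c_1)}{\epsilon^2}\cdot\frac\Lambda n .$$

This is the lower bound, with $1/c_0=626(1+c_1)$. □

An exact extended formulation of the QAP polytope $\operatorname{conv}\{\operatorname{vec}(X)\operatorname{vec}(X)^T:X\in\Pi\}$ dominates PB. Corollary 4.2 therefore also shows that the smallest linear formulation of this polytope has $2^{\Theta(n\log n)}$ inequalities. The same count holds if blocks of order up to $n^{2-\delta}$ are allowed, for any fixed $\delta>0$.

## 5 Conclusion

Among data-independent relaxations that dominate the projected eigenvalue bound and have $2^{o(n)}$ blocks, the block order of the SDP in [2] is optimal up to a factor $1+o(1)$. For $d\le(1-\epsilon)n^2$ with $\epsilon$ fixed, covering the permutations by sparse sets of cells is optimal up to the constant in the exponent. The obstruction is already present for rank-one data, where the eigenvalue bound says only that a square is nonnegative. A compact relaxation with small blocks that never falls below PB must therefore use the data in its construction, as those of [3] and [12] do.

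These results are asymptotic, and they do not estimate how far below PB a small relaxation must fall. The dependence on $\epsilon$ also remains open. For $d=\lfloor(1-\epsilon)n^2\rfloor$ and $\epsilon\le1/2$, Theorems 2.3 and 3.4 place $\log(N(n,d)+1)$ between $\epsilon^2n/625$ and $O(\epsilon n+\log n)$.
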